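# GENERIC NORM CONVERGENCE OF METHODS FOR A GIVEN STOCHASTIC FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a measurable family of nonempty closed convex sets in a separable Hilbert space, with integrable distance from the origin. A method for this problem is a measurable family of nonexpansive self-mappings of the space, each of which fixes the corresponding set pointwise. We prove that for a generic method, in the topology of uniform convergence on bounded sets, the relaxed iterates of the mean operator either converge in norm from every starting point or tend to infinity from every starting point. Neither regularity nor consistency is assumed. The first alternative holds if the problem is consistent or if the sets are bounded with positive probability. In the consistent case the limits solve the problem, and the randomly sampled iterates of a generic method converge in norm almost surely. We also prove that, for every countable system of linear inequalities with a strict solution, the expected projection method itself converges in norm for generic weights.

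**Keywords.** Baire category; Expected projection method; Hilbert space; Nonexpansive mapping; Stochastic feasibility problem.

## 1. Introduction and background

Let $H$ be a real separable Hilbert space and let $(\Omega,\mathscr A,\mu)$ be a probability space. Let $C_\omega\subset H$, $\omega\in\Omega$, be nonempty closed convex sets with metric projections $P_\omega$. Throughout the paper we assume that $\omega\mapsto P_\omega x$ is measurable for each $x\in H$ and that $\int_\Omega\|P_\omega0\|\,d\mu<\infty$. The *stochastic feasibility problem* asks for a point of
$$F:=\{x\in H: x\in C_\omega\text{ for almost all }\omega\}.$$
It is *consistent* if $F\ne\emptyset$. By separability, $F\subset C_\omega$ for almost all $\omega$.

A *family* $T$ assigns to each $\omega$ a nonexpansive mapping $T(\omega):H\to H$ so that $\omega\mapsto T(\omega)x$ is measurable for each $x$. We call $T$ a *method* if $C_\omega\subset\operatorname{Fix}T(\omega)$ for almost all $\omega$. Let $\mathscr N$ be the set of all methods, identified when they agree almost everywhere. It is complete in the metric $\sum_{k\ge1}2^{-k}\min\{1,d_k\}$, where
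$$d_k(T,S):=\operatorname*{ess\,sup}_{\omega\in\Omega}\ \sup_{\|x\|\le k}\|T(\omega)x-S(\omega)x\|.$$
A method satisfies $\|T(\omega)x-x\|\le2d(x,C_\omega)$, so its *mean* $\widetilde Tx:=\int_\Omega T(\omega)x\,d\mu$ is well defined and nonexpansive. For $\alpha\in(0,1]$, put
$$T_\alpha(\omega):=(1-\alpha)I+\alpha T(\omega),\qquad \widetilde T_\alpha:=(1-\alpha)I+\alpha\widetilde T.$$
For fixed $n$ and $x$, the point $\widetilde T_\alpha^{\,n}x$ depends continuously on $T$. The families $T_{1/2}$ are exactly the firmly nonexpansive methods. The choice $T(\omega)=2P_\omega-I$, $\alpha=1/2$, gives the expected projection method of Butnariu and Flåm [1].

That method need not converge in norm, even for two intersecting sets. Bauschke, Matoušková and Reich [2] derived this from Hundal's counterexample for alternating projections [3]. Even the Cesàro means of alternating projections can fail to converge in norm [4]. The positive results known to us either impose conditions such as regularity, compactness or symmetry [1, 5, 6, 7, 8], or change the form of the iteration, for instance by adding an anchor [9].

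Gabour, Reich and Zaslavski [10] approached norm convergence through Baire category. Barshad, Reich and Zaslavski [11], whose paper is our starting point, extended their theorems to bounded mappings on unbounded convex subsets of Banach spaces. In these theorems the sets $C_\omega$ are not prescribed. At most their intersection $F$ is prescribed, as in [11, Theorem 2.5], and density is then obtained by mixing each mapping with a retraction onto $F$. This perturbation discards the individual constraints. Thimm [12] keeps the sets fixed and studies generic orders of projections, but the convergence criterion used there requires a norm accumulation point.

We ask whether the generic approach works when the problem is given and only the method varies. Contraction arguments are then unavailable. Indeed, suppose that $F\neq\emptyset$ and that a bounded sequence $(y_k)$ stays away from $F$ while $\int d(y_k,C_\omega)\,d\mu\to0$. Then $\widetilde T_\alpha^{\,n}y_k-y_k\to0$ for every $n$ and every $T\in\mathscr N$. Hence no method converges to $F$ uniformly on bounded sets. Nevertheless, we show that for every problem, consistent or not, the methods whose relaxed iterates converge weakly but not in norm form a meager set.

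## 2. Statements of the main results

Convergence means norm convergence unless we say otherwise. The three theorems below are proved in Section 4.

**Theorem 2.1.** *Let $\alpha\in(0,1)$. There is a countable intersection $\mathscr F$ of open dense subsets of $\mathscr N$ such that every $S\in\mathscr F$ satisfies $\operatorname{Fix}S(\omega)=C_\omega$ for almost all $\omega$, and one of the following alternatives holds.*

*(1) There is a nonexpansive retraction $Q$ of $H$ onto $\operatorname{Fix}\widetilde S$ such that $\widetilde S_\alpha^{\,n}x\to Qx$ for all $x\in H$. Moreover, for each $x\in H$ and $\varepsilon>0$ there are an integer $N$ and a neighborhood $U$ of $S$ such that*
$$\|\widetilde R_\alpha^{\,n}x-Qx\|<\varepsilon\qquad(R\in U,\ n\ge N).$$

*(2) $\|\widetilde S_\alpha^{\,n}x\|\to\infty$ for all $x\in H$.*

*If $F\neq\emptyset$, then (1) holds and $\operatorname{Fix}\widetilde S=F$. Alternative (1) also holds if $C_\omega$ is bounded for all $\omega$ in a set of positive measure.*

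In the consistent case relaxation is unnecessary, and integration may be replaced by sampling. Let $\omega_1,\omega_2,\dots$ be independent with distribution $\mu$.

**Theorem 2.2.** *Let $F\ne\emptyset$ and $\alpha\in(0,1]$. There is a countable intersection $\mathscr F$ of open dense subsets of $\mathscr N$ such that every $S\in\mathscr F$ has the following properties.*

*(1) The powers $\widetilde S_\alpha^{\,n}$ converge pointwise to a nonexpansive retraction of $H$ onto $F$.*

*(2) Almost surely, for all $x\in H$, the sequence $S_\alpha(\omega_n)\cdots S_\alpha(\omega_1)x$ converges to a point of $F$.*

For linear inequalities we may keep the metric projections and vary only the measure. Let $\Delta$ be the set of probability vectors $w=(w_j)_{j\ge1}$, with the $\ell_1$ metric.

**Theorem 2.3.** *Let $C_j=\{x:\langle u_j,x\rangle\le\beta_j\}$, where $\|u_j\|=1$, $j=1,2,\dots$. Assume that some point $p$ satisfies $\langle u_j,p\rangle<\beta_j$ for all $j$. Then for all $w$ in a countable intersection of open dense subsets of $\Delta$, the following assertions hold.*

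*(1) For all $x\in H$, the sequence $(\sum_jw_jP_j)^nx$ converges to a point of $\bigcap_jC_j$.*

*(2) If $j_1,j_2,\dots$ are independent with distribution $w$, then almost surely, for all $x\in H$, the sequence $P_{j_n}\cdots P_{j_1}x$ converges to a point of $\bigcap_jC_j$.*

The slacks $\beta_j-\langle u_j,p\rangle$ may have infimum zero. In particular, every nonempty closed convex proper subset of $H$ is the solution set of such a system. Remarks 4.1 and 4.2 show that exceptional methods and exceptional weights do occur.

## 3. Auxiliary results

We write $B(x,s)$ for a closed ball and fix a dense sequence $(q_i)$ in $H$. We use the demiclosedness principle, Browder's fixed point theorem and the Kirszbraun–Valentine extension theorem; see [13]. A mapping is *$\theta$-averaged*, where $0<\theta<1$, if it equals $(1-\theta)I+\theta A$ with $A$ nonexpansive. We need two results of Baillon, Bruck and Reich [7] about an averaged mapping $M:H\to H$.

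**(B1)** If $M$ is odd, then $M^nx$ converges to a fixed point of $M$ for every $x$.

**(B2)** If $M$ has no fixed point, then $\|M^nx\|\to\infty$ for every $x$.

If $A$ is nonexpansive and $V=I-A$, then
$$\|Vx-Vy\|^2\le2\langle Vx-Vy,x-y\rangle. \tag{3.1}$$
Integrating this inequality shows that, for a method $T$,
$$x,y\in\operatorname{Fix}\widetilde T\quad\Longrightarrow\quad x-T(\omega)x=y-T(\omega)y\ \text{ a.e.} \tag{3.2}$$

### 3.1. Three general lemmata

The first lemma collects known facts. For (b) see [14]; part (c) goes back to Moreau [15].

**Lemma 3.1.** *Let $A,A_1,A_2,\dots$ be nonexpansive self-mappings of $H$, and let $D\subset H$ be nonempty and closed.*

*(a) Suppose that each $A_n$ fixes $D$ pointwise and that $\inf_nd(A_n\cdots A_1q_i,D)=0$ for all $i$. Then $A_n\cdots A_1x$ converges to a point of $D$ for all $x$.*

*(b) Suppose that $A_n\cdots A_{m+1}x$ converges to a point of $D$ for all $m\geq0$ and all $x$. If $\sum_n\|x_n-A_nx_{n-1}\|<\infty$, then $(x_n)$ converges to a point of $D$.*

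*(c) If $A$ fixes $B(0,\delta)$ pointwise, then $2\delta\|x-Ax\|\le\|x\|^2-\|Ax\|^2$ for all $x$.*

*(d) Let $D$ be the common zero set of continuous convex functions $f_i:H\to[0,\infty)$. Let $\pi_k(y)$ minimize $\|x-y\|^2+k\sum_{i\le k}f_i(x)$. Then $\pi_k$ is nonexpansive, and $\pi_k\to P_D$ uniformly on compact sets.*

*Proof.* (a) The infimum is a Lipschitz function of the starting point, so it vanishes everywhere. An orbit which enters a ball centered in $D$ stays in that ball.

(b) Use $\|x_n-A_n\cdots A_{m+1}x_m\|\le\sum_{i>m}\|x_i-A_ix_{i-1}\|$.

(c) Expand $\|Ax-e\|^2\le\|x-e\|^2$ and optimize over $e\in B(0,\delta)$.

(d) Proximal mappings are nonexpansive. We have
$$\|\pi_k(y)-y\|^2+k\sum_{i\le k}f_i(\pi_k(y))\le d(y,D)^2.$$
Thus every weak cluster point of $(\pi_k(y))$ equals $P_Dy$, and the same inequality gives norm convergence. Equicontinuity gives uniformity on compact sets. ∎

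The next lemma permits local changes of a method. Applying Kirszbraun's theorem in one extra dimension is a device from the study of continuous extension operators; see Kopecká [16].

**Lemma 3.2.** *Let $U$ be a neighborhood of $S\in\mathscr N$ and let $B_0\subset H$ be bounded. There is $\delta>0$ with the following property. If $B\subset B_0$, $R\in\mathscr N$ and $\sup_{x\in B}\|R(\omega)x-S(\omega)x\|\le\delta$ a.e., then some $S'\in U$ agrees with $R$ on $B$.*

*Proof.* Choose $k$ and $\varepsilon>0$ such that $B_0\subset B(0,k)$ and such that $d_k(S,S')\le\varepsilon$ implies $S'\in U$. Choose $\delta$ with $4k\delta+\delta^2\le\varepsilon^2$. Discarding a null set of $\omega$, define a mapping on a subset of the Hilbert space $H\times\mathbb R$ by
$$f_\omega(x,\varepsilon):=S(\omega)x\quad(\|x\|\le k),\qquad f_\omega(y,0):=R(\omega)y\quad(y\in B\cup C_\omega).$$
It is nonexpansive. Indeed, $R(\omega)=S(\omega)$ on $C_\omega$, while for $y\in B$ and $\|x\|\le k$,
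$$\|S(\omega)x-R(\omega)y\|^2\le(\|x-y\|+\delta)^2\le\|x-y\|^2+\varepsilon^2.$$
Extend $f_\omega$ nonexpansively to $H\times\{0\}$ and put $S'(\omega)x:=f_\omega(x,0)$. Then $S'$ has the required properties, provided the extension is measurable in $\omega$.

To arrange this, note that $(P_\omega q_i)$ is dense in $C_\omega$. So the original domain has a dense sequence whose terms and values are measurable in $\omega$. Extend successively to $(q_1,0),(q_2,0),\dots$. At each step the admissible values form an intersection of countably many closed balls with measurable centers and radii. This intersection is nonempty by the Kirszbraun–Valentine theorem, and we choose its point of least norm.

That point is measurable by Lemma 3.1(d), applied to the squared distances from the balls, since the approximating minimizers depend continuously on the centers and radii. Finally, extend by continuity. ∎

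**Lemma 3.3.** *Let $G$ be a family of firmly nonexpansive mappings, almost all of which fix a nonempty closed set $D$ pointwise. Suppose that every orbit of $\widetilde G$ converges to a point of $D$. Then almost surely, for all $m\ge0$ and $x\in H$, the sequence $G(\omega_n)\cdots G(\omega_{m+1})x$ converges to a point of $D$.*

*Proof.* Fix $x$. Put $X_n:=G(\omega_n)\cdots G(\omega_1)x$ and $s_n:=\mathbb E\|X_n-X_{n-1}\|^2$. Firm nonexpansivity gives $\sum_ns_n\le d(x,D)^2$.

The vector $X_n-\widetilde GX_{n-1}$ has conditional mean zero given $\omega_1,\dots,\omega_{n-1}$, and its mean square is at most $s_n$. Hence, for $n>l$,
$$\mathbb E\|X_n-\widetilde G^{\,n-l}X_l\|^2\le\mathbb E\|X_{n-1}-\widetilde G^{\,n-1-l}X_l\|^2+s_n.$$
By induction, the left side is at most $\sum_{i>l}s_i$. For fixed $l$, dominated convergence gives $\mathbb E\,d(\widetilde G^{\,n-l}X_l,D)\to0$. Therefore $\mathbb E\,d(X_n,D)\to0$, and $\inf_nd(X_n,D)=0$ almost surely. Apply this to each $q_i$ and each shift of $(\omega_n)$, and use Lemma 3.1(a). ∎

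### 3.2. Steering an orbit by the choice of weights

This subsection contains the main step of all three proofs. Fix $\alpha,\gamma\in(0,1]$, a closed subspace $L$ and a closed convex set $D$ with $0\in D\subset L$. Let $\Pi$ be the orthogonal projection onto $L$ and put $\Pi^\perp:=I-\Pi$. We assume the following.

**(A1)** $O$ is a family of odd mappings with $\operatorname{Fix}\widetilde O=L$, and $O(\omega)-I$ takes its values in $L^\perp$ for almost all $\omega$. If $\alpha=1$, then $O(\omega)=I$ a.e.

**(A2)** For $j=1,2,\dots$ we have a set $E_j$ of positive measure and measurable mappings $u_j:E_j\to H$ and $\beta_j:E_j\to\mathbb R$. The set $u_j(E_j)$ is a relatively compact subset of the unit sphere, and $\sigma_j:=\inf\beta_j>0$. Each $x\in D$ satisfies $\langle u_j,x\rangle\le\beta_j$ a.e. on $E_j$.

**(A3)** $D=\bigcap_{i\ge1}\{\ell_i\le0\}$, where $\ell_i(x)=\langle\bar u_i,x\rangle-\bar\beta_i$ and $\|\bar u_i\|=1$. For each $i$ and each $\eta>0$ there is $j$ such that $\|u_j-\bar u_i\|\le\eta$ and $|\beta_j-\bar\beta_i|\le\eta$ on $E_j$.

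Put $h_j(\omega,x):=\gamma(\langle u_j(\omega),x\rangle-\beta_j(\omega))^+$ on $E_j$, and let $h_j$ and $u_j$ vanish off $E_j$. For $w\in\Delta$ define
$$G_w(\omega)x:=x-\sum_jw_jh_j(\omega,x)u_j(\omega),\qquad M_wx:=(1-\alpha)x+\alpha\int_\Omega O(\omega)G_w(\omega)x\,d\mu.$$

**Lemma 3.4.** *For all $w$ in a countable intersection of open dense subsets of $\Delta$, every orbit of $M_w$ converges to a point of $D$.*

The idea is to regard Lagrange multipliers as quotas for the total displacement caused by each inequality. Brouwer's theorem provides weights for which every inequality either uses its quota exactly or is nearly satisfied at the final time.

*Proof.* **Step 1: basic estimates.** Each $G_w(\omega)$ is a convex combination of the identity and projections onto half-spaces containing $0$. So it is firmly nonexpansive and fixes $0$. Since $0\le h_j\le\gamma\|x\|$,
$$\|G_w(\omega)x-x\|\le\gamma\|x\|,\qquad\|M_wx-M_{w'}x\|\le\|w-w'\|_1\|x\|. \tag{3.3}$$
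By (A1), $\Pi O(\omega)=\Pi$ and $\|O(\omega)x\|\le\|x\|$. Hence $\|\Pi^\perp O(\omega)x\|\le\|\Pi^\perp x\|$, and $O(\omega)$ fixes $L$ pointwise. Thus $M_w$ fixes $D$ pointwise.

Put $a_j(x):=\alpha\int h_j(\omega,x)\,d\mu$ and $v_j(x):=\alpha\int h_j(\omega,x)u_j(\omega)\,d\mu$. Then
$$\Pi M_wx=\Pi x-\sum_jw_j\Pi v_j(x). \tag{3.4}$$
Where $h_j>0$, we have $\langle u_j,x\rangle\ge\sigma_j+h_j$. So $\|x-h_ju_j\|^2\le\|x\|^2-2\sigma_jh_j$, and convexity gives
$$\|M_wx\|^2\le\|x\|^2-2\sum_jw_j\sigma_ja_j(x). \tag{3.5}$$

The mapping $M_w$ is $\theta$-averaged, with $\theta=\alpha$ if $\alpha<1$ and $\theta=1/2$ otherwise. The step lengths of the orbit of $z$ are nonincreasing, and their squares sum to at most $c^2\|z\|^2$, where $c^2=\theta/(1-\theta)$. Therefore
$$\|M_w^{n+1}z-M_w^nz\|\le c\|z\|/\sqrt n\qquad(n\ge1). \tag{3.6}$$

For $z\in H$ and $\varepsilon>0$, the set
$$W(z,\varepsilon):=\{w\in\Delta: d(M_w^nz,D)<4\varepsilon\text{ for some }n\}$$
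is open. By Lemma 3.1(a), it suffices to prove that it is dense. Fix $w^0\in\Delta$ with finite support $J_0$, and put $\kappa:=\|z\|$. All orbits of $z$ lie in $B(0,\kappa)$.

By (3.5), a fixed point $x$ of $M_{w^0}$ satisfies $a_j(x)=0$ for $j\in J_0$, and hence lies in $\operatorname{Fix}\widetilde O=L$. Moreover, $M:=(1-\alpha)I+\alpha\widetilde O$ is odd and averaged, and $\|M_{w^0}x-Mx\|\le\sum_jw_j^0a_j(x)$. By (3.5), these errors are summable along each orbit of $M_{w^0}$. So (B1) and Lemma 3.1(b) give
$$\Pi^\perp M_{w^0}^nz\to0. \tag{3.7}$$

**Step 2: the quotas.** Let $K_0$ be the closed convex hull of $\{0\}\cup\bigcup_{j\in J_0}u_j(E_j)$, and let $\sigma^0:=\min_{j\in J_0}\sigma_j$. The set
$$Y:=\Pi\Big(z-\frac{\kappa^2}{2\sigma^0}K_0\Big)$$
is compact. Apply Lemma 3.1(d) in the space $L$ with $f_i=(\ell_i^+)^2$. Choose $k$ so that $\pi:=\pi_k$ satisfies $d(\pi(y),D)<\varepsilon$ on $Y$. The optimality condition for $\pi(y)$ is
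$$y-\pi(y)=\sum_{i\le k}\lambda_i(y)\Pi\bar u_i,\qquad\lambda_i(y):=k\,\ell_i(\pi(y))^+. \tag{3.8}$$
The functions $\lambda_i$ are continuous. Let $\Lambda:=\max_Y\sum_i\lambda_i$, and choose $\eta>0$ with
$$\eta\Lambda\le\varepsilon,\qquad\eta\Lambda(\kappa+1)\le\varepsilon^2.$$
For each $i\le k$, let $j(i)$ be an index given by (A3) for this $\eta$. Put $J:=J_0\cup\{j(1),\dots,j(k)\}$ and $\sigma:=\min_{j\in J}\sigma_j$.

**Step 3: the weights.** Let $m>k$ and $N:=m^4$. For $t\in[0,1/m]^k$ put $|t|:=\sum_it_i$ and
$$w(t):=(1-|t|)w^0+\sum_{i\le k}t_i\mathbf e_{j(i)},\qquad x_n(t):=M_{w(t)}^nz,$$
where $\mathbf e_j$ are the unit vectors of $\ell_1$. Define
$$b_i(t):=t_i\sum_{n=0}^{N-1}a_{j(i)}(x_n(t)),\qquad y(t):=\Pi z-(1-|t|)\sum_{n=0}^{N-1}\sum_{j\in J_0}w_j^0\,\Pi v_j(x_n(t)).$$
For $j\in J_0$ we have $v_j(x)\in a_j(x)K_0$, so (3.5) gives $y(t)\in Y$. By (3.4) and the choice of $j(i)$,
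$$\Big\|\Pi x_N(t)-y(t)+\sum_ib_i(t)\Pi\bar u_i\Big\|\le\eta\sum_ib_i(t). \tag{3.9}$$

Put $c_i(t):=\lambda_i(y(t))-b_i(t)$. Consider the continuous self-mapping of $[0,1/m]^k$ whose $i$th coordinate is the point of $[0,1/m]$ nearest to $t_i+c_i(t)$. By Brouwer's theorem it has a fixed point $t^m$. Write $w^m$, $x_n^m$, $y^m$ and $c_i^m$ for the corresponding objects.

If $c_i^m<0$, then $t_i^m=0$. This gives $b_i(t^m)=0$ and hence $c_i^m\ge0$, a contradiction. Thus all $c_i^m$ are nonnegative. By (3.8) and (3.9),
$$\Pi x_N^m-\pi(y^m)=\sum_ic_i^m\Pi\bar u_i+\zeta^m,\qquad\|\zeta^m\|\le\varepsilon,\quad\sum_ic_i^m\le\Lambda. \tag{3.10}$$

Suppose that $c_i^m>0$. Then $t_i^m=1/m$ and $\ell_i(\pi(y^m))>0$. By (3.5) and (3.6),
$$\frac{2\sigma}{m}a_{j(i)}(x_N^m)\le\|x_N^m\|^2-\|x_{N+1}^m\|^2\le\frac{2c\kappa^2}{m^2}.$$
On the other hand, $a_{j(i)}(x)\ge\alpha\gamma\,\mu(E_{j(i)})\big(\ell_i(x)-\eta(\kappa+1)\big)$ for $\|x\|\le\kappa$. Consequently, as $m\to\infty$,
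$$c_i^m>0\quad\Longrightarrow\quad\ell_i(x_N^m)-\ell_i(\pi(y^m))\le\eta(\kappa+1)+O(1/m). \tag{3.11}$$

**Step 4: the component orthogonal to $L$.** We claim that $\Pi^\perp x_N^m\to0$ as $m\to\infty$. Let $K:=\bigcup_{j\in J}u_j(E_j)$, which is relatively compact, and put
$$\vartheta_{m,n}:=2\sup_{u\in K}|\langle u,\Pi^\perp x_n^m\rangle|+\operatorname*{ess\,sup}_\omega\sum_jw_j^mh_j(\omega,x_n^m).$$

We first show that $\vartheta_{m,n}\to0$ as $m,n\to\infty$. Along any sequence of pairs with $m,n\to\infty$, pass to a subsequence on which $x_n^m$ converges weakly to some $\bar x$. By (3.3), (3.6) and demiclosedness, $\bar x\in\operatorname{Fix}M_{w^0}$. So $\Pi^\perp\bar x=0$, and $h_j(\cdot,\bar x)=0$ a.e. for $j\in J_0$. Weak convergence of a bounded sequence is uniform against vectors from a compact set, and the added weights have total mass at most $k/m$. Thus $\vartheta_{m,n}\to0$ along the subsequence, as required.

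By convexity and Step 1,
$$\begin{aligned}\|\Pi^\perp x_{n+1}^m\|^2&\le(1-\alpha)\|\Pi^\perp x_n^m\|^2+\alpha\int\|\Pi^\perp G_{w^m}(\omega)x_n^m\|^2d\mu\\&\le\|\Pi^\perp x_n^m\|^2+\vartheta_{m,n}\sum_jw_j^ma_j(x_n^m).\end{aligned}$$
By (3.5), $\sum_n\sum_jw_j^ma_j(x_n^m)\le\kappa^2/(2\sigma)$. Given $\xi>0$, it follows that for every sufficiently large $l$,
$$\limsup_{m\to\infty}\|\Pi^\perp x_N^m\|^2\le\lim_{m\to\infty}\|\Pi^\perp x_l^m\|^2+\xi=\|\Pi^\perp M_{w^0}^lz\|^2+\xi.$$
The claim now follows from (3.7).

**Step 5: conclusion.** Put $s_m:=\|\Pi x_N^m-\pi(y^m)\|$. Take the inner product of (3.10) with its left side, which belongs to $L$. By (3.11) and Step 4,
$$s_m^2\le\sum_ic_i^m\big(\ell_i(\Pi x_N^m)-\ell_i(\pi(y^m))\big)+\varepsilon s_m\le\varepsilon^2+\varepsilon s_m+o(1).$$
For large $m$ we therefore have $s_m\le2\varepsilon$ and
$$d(x_N^m,D)\le\|\Pi^\perp x_N^m\|+s_m+d(\pi(y^m),D)<4\varepsilon.$$
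So $w^m\in W(z,\varepsilon)$ and $w^m\to w^0$. Since finitely supported vectors are dense in $\Delta$, the set $W(z,\varepsilon)$ is dense. ∎

### 3.3. Auxiliary results for Theorems 2.1 and 2.2

In this subsection $S$ is a method with $\widetilde S0=0$. Put $r_\omega:=-S(\omega)0$, so that $\int r_\omega\,d\mu=0$. Let $D_\omega$ be the closed convex hull of $C_\omega\cup\{0\}$, and define
$$D:=\{x:x\in D_\omega\text{ a.e.}\},\qquad L:=\{x:\langle r_\omega,x\rangle=0\text{ a.e.}\}.$$
For $y\in C_\omega$, the inequality $\|S(\omega)0-y\|\le\|y\|$ reads
$$\langle r_\omega,y\rangle\le-\|r_\omega\|^2/2. \tag{3.12}$$
Thus for $x\in D$ the function $\langle r_\omega,x\rangle$ is nonpositive a.e. and has integral zero. Hence $0\in D\subset L$. By separability, $r_\omega\in L^\perp$ a.e.

**Lemma 3.5.** *If $\operatorname{Fix}S(\omega)=C_\omega$ a.e., then each $x\in D$ satisfies $S(\omega)x=x-r_\omega$ a.e. In particular, $D\subset\operatorname{Fix}\widetilde S$.*

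*Proof.* We disregard a null set of $\omega$. If $r_\omega=0$, then $0\in C_\omega$, so $x\in D_\omega=C_\omega$ and the assertion holds.

Otherwise write $x=\lim t_ny_n$ with $t_n\in[0,1]$ and $y_n\in C_\omega$. Since $\langle r_\omega,x\rangle=0$, (3.12) gives $t_n\to0$. Put $v:=x-S(\omega)x$. By (3.1), $\langle v,y_n-x\rangle\le0$. Multiplying by $t_n$ and passing to the limit gives $\langle v,x\rangle\le0$. Using (3.1) again, $\|v-r_\omega\|^2\le2\langle v-r_\omega,x\rangle\le0$. ∎

**Lemma 3.6.** *Suppose that $\alpha\in(0,1)$, or that $\alpha=1$ and $0\in F$. Every neighborhood of $S$ contains a method $T$ such that $T(\omega)0=-r_\omega$ a.e. and every orbit of $\widetilde T_\alpha$ converges to a point of $D$. If $0\in F$, then $D=F$, and $T$ can be chosen so that, in addition, almost surely every sequence $T_\alpha(\omega_n)\cdots T_\alpha(\omega_1)x$ converges to a point of $F$.*

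*Proof.* **Step 1: a symmetric model near the origin.** Put $e_\omega:=r_\omega/\|r_\omega\|$, with $e_\omega:=0$ if $r_\omega=0$. Let $\chi_\omega$ be the projection of $\mathbb R$ onto $[-\|r_\omega\|/2,\|r_\omega\|/2]$, and define
$$R(\omega)x:=x-2\chi_\omega(\langle e_\omega,x\rangle)e_\omega-r_\omega.$$
The function $t-2\chi_\omega(t)$ has slopes $\pm1$, so $R(\omega)$ is nonexpansive. By (3.12), it fixes $C_\omega$ pointwise. Also $R(\omega)0=S(\omega)0$ and $\|R(\omega)x-x\|\le2\|r_\omega\|$.

For $\delta>0$ let $\Omega_\delta:=\{\omega:\|r_\omega\|\ge2\delta\}$. Let $R'$ be the method equal to $R$ on $\Omega_\delta$ and to $I$ elsewhere. On $B(0,\delta)$ it differs from $S$ by at most $4\delta$. By Lemma 3.2 there is a method $S'$ which agrees with $R'$ on $B(0,\delta)$, and which is as close to $S$ as we wish if $\delta$ is small. Put
$$T'(\omega):=\begin{cases}S'(\omega),&\omega\in\Omega_\delta,\\R(\omega)S'(\omega),&\omega\notin\Omega_\delta,\end{cases}\qquad O(\omega)x:=\begin{cases}x-2\langle e_\omega,x\rangle e_\omega,&\omega\in\Omega_\delta,\\R(\omega)x+r_\omega,&\omega\notin\Omega_\delta.\end{cases}$$
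The method $T'$ differs from $S'$ by at most $4\delta$. Fix $\delta$ so small that $T'$ lies in the interior of the given neighborhood. We have
$$T'(\omega)x=O(\omega)A(\omega)x-r_\omega, \tag{3.13}$$
where $A(\omega)$ is nonexpansive and fixes $B(0,\delta)$ pointwise. Off $\Omega_\delta$, take $A(\omega)=S'(\omega)$. On $\Omega_\delta$, the mapping $O(\omega)$ is an isometric involution, and we take $A(\omega)x=O(\omega)(S'(\omega)x+r_\omega)$.

The family $O$ satisfies (A1). Indeed, its members are odd and move points along $e_\omega\in L^\perp$. The number $\langle x-O(\omega)x,x\rangle$ is nonnegative and vanishes exactly when $\langle r_\omega,x\rangle=0$, so $\operatorname{Fix}\widetilde O=L$. If $0\in F$, then $r_\omega=0$, $O(\omega)=I$ and $D_\omega=C_\omega$ a.e.

**Step 2: supporting half-spaces.** Suppose first that $D\ne H$. The points $tP_\omega q_i$, with $t\in[0,1]$ rational, are dense in $D_\omega$. So $P_{D_\omega}x$ is measurable in $\omega$, being a limit of measurable approximate nearest points.

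Let $x\notin D$. On the set $\{\omega:x\notin D_\omega\}$, which has positive measure, put
$$u(\omega):=\frac{x-P_{D_\omega}x}{\|x-P_{D_\omega}x\|},\qquad\beta(\omega):=\langle u(\omega),P_{D_\omega}x\rangle=\max_{y\in D_\omega}\langle u(\omega),y\rangle.$$
Then $0\le\beta<\langle u,x\rangle$. Choose $(\bar u,\bar\beta)$ in the support of the distribution of $(u,\beta)$ with $\bar\beta<\langle\bar u,x\rangle$. The half-space $\{\langle\bar u,\cdot\rangle\le\bar\beta\}$ contains $D$ and excludes $x$. By the Lindelöf property, countably many of these half-spaces have intersection $D$.

Consider one of them and an integer $m\ge1$. Finite Borel measures on $H\times\mathbb R$ are inner regular with respect to compact sets. So there is a set $E$ of positive measure on which $(u,\beta)$ takes values in a compact set within distance $1/m$ of $(\bar u,\bar\beta)$. Enumerate all the resulting triples $(E,u,\beta+1/m)$. They satisfy (A2) and (A3).

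For any $\gamma\in(0,1]$, Lemma 3.4 now gives $G:=G_w$ such that every orbit of
$$M:=(1-\alpha)I+\alpha\int O(\omega)G(\omega)\,d\mu$$
converges to a point of $D$. By construction, $G(\omega)$ fixes $D_\omega$ pointwise. If $D=H$, then $O(\omega)=I$ a.e., and we simply take $G(\omega):=I$.

**Step 3: comparison.** Put $T(\omega):=T'(\omega)G(\omega)$. This is a method with $T(\omega)0=-r_\omega$. By (3.3), it lies in the given neighborhood if $\gamma$ is small. Omitting $\omega$ and using Lemma 3.1(c), we obtain
$$2\delta\|OAGx-OGx\|\le\|Gx\|^2-\|AGx\|^2\le\|x\|^2-\|OAGx\|^2. \tag{3.14}$$
By (3.13), $\widetilde Tx=\int OAGx\,d\mu$. Integration and convexity therefore give
$$2\delta\|\widetilde T_\alpha x-Mx\|\le\|x\|^2-\|\widetilde T_\alpha x\|^2.$$
The right side telescopes along an orbit of $\widetilde T_\alpha$. By Lemma 3.1(b), that orbit converges to a point of $D$.

If $0\in F$, then $M=\widetilde G_\alpha$, and (3.14) also gives
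$$2\delta\|T_\alpha(\omega)x-G_\alpha(\omega)x\|\le\|x\|^2-\|T_\alpha(\omega)x\|^2.$$
Apply Lemma 3.3 to $G_\alpha$, and then Lemma 3.1(b) along almost every sample path. ∎

## 4. Proofs of the main results

**Proof of Theorem 2.1.** Following Fort [17], call $x\in\operatorname{Fix}\widetilde S$ *essential* for $S$ if $d(x,\operatorname{Fix}\widetilde R)\to0$ as $R\to S$ in $\mathscr N$.

*Step 1: preliminary generic properties.* For a closed ball $B$, the set $\{T:B\cap\operatorname{Fix}\widetilde T\neq\emptyset\}$ is closed, by weak compactness and demiclosedness. Its boundary is therefore nowhere dense. Remove these boundaries for all balls with center $q_i$ and rational radius. For each remaining method, every fixed point of the mean is essential.

For $T\in\mathscr N$ and $\theta\in(0,1)$ put
$$\theta_\omega:=\frac{\theta}{1+\|P_\omega0\|},\qquad T^\theta(\omega):=(1-\theta_\omega)T(\omega)+\theta_\omega P_\omega.$$
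Since $\|T(\omega)x-P_\omega x\|\le d(x,C_\omega)$, we have $\|T^\theta(\omega)x-T(\omega)x\|\le\theta(1+\|x\|)$ and
$$\|x-T^\theta(\omega)x\|\ge\theta_\omega d(x,C_\omega)\ge\frac{\theta\,d(x,C_\omega)}{1+\|x\|+d(x,C_\omega)}.$$
Let $\mathscr E_k$ consist of the methods $T$ for which there is $c>0$ such that, for almost all $\omega$, we have $\|x-T(\omega)x\|\ge c$ whenever $\|x\|\le k$ and $d(x,C_\omega)\ge1/k$. This set is open. It is dense because it contains every $T^\theta$. Members of $\bigcap_k\mathscr E_k$ satisfy $\operatorname{Fix}T(\omega)=C_\omega$ a.e.

Suppose that the sets are bounded with positive probability. Then for some $s$ we have $C_\omega\subset B(0,s)$ on a set $E$ of positive measure. It follows that
$$\|\widetilde{T^\theta}x\|\le\Big(1-\frac{\theta\mu(E)}{1+s}\Big)\|x\|+\text{const}.$$
So for large $k$ this mean maps $B(0,k)$ into $B(0,k-1)$. The means of all nearby methods map $B(0,k)$ into itself and have fixed points by Browder's theorem.

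We have obtained a countable intersection $\mathscr G$ of open dense sets whose members $S$ have three properties:

- every fixed point of $\widetilde S$ is essential;
- $\operatorname{Fix}S(\omega)=C_\omega$ a.e.;
- $\operatorname{Fix}\widetilde S\ne\emptyset$ if the sets are bounded with positive probability.

*Step 2: reaching an essential fixed point.* For $z\in H$ and $\varepsilon>0$, let
$$\mathscr U(z,\varepsilon):=\bigcup_{n\ge1}\operatorname{int}\{R\in\mathscr N:d(\widetilde R_\alpha^{\,n}z,\operatorname{Fix}\widetilde R)<\varepsilon\}.$$
We claim that every $S\in\mathscr G$ with $\operatorname{Fix}\widetilde S\ne\emptyset$ lies in the closure of $\mathscr U(z,\varepsilon)$.

A translation of $H$ does not affect the topology, so we may assume that $\widetilde S0=0$. Let $U$ be an open neighborhood of $S$. Take $T\in U$ from Lemma 3.6 and put $x^*:=\lim\widetilde T_\alpha^{\,n}z\in D$. Both $0$ and $x^*$ are fixed by $\widetilde T$. By (3.2) and Lemma 3.5,
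$$T(\omega)x^*=x^*-r_\omega=S(\omega)x^*\quad\text{a.e.}$$
Thus $x^*$ is a fixed point of $\widetilde S$, and it is essential for $S$.

Choose $n$ with $\|\widetilde T_\alpha^{\,n}z-x^*\|<\varepsilon/2$. On $B(x^*,\rho)$ the methods $S$ and $T$ differ by at most $2\rho$. For small $\rho>0$, Lemma 3.2 therefore gives a method $V\in U$ which agrees with $S$ on $B(x^*,\rho)$ and still satisfies $\|\widetilde V_\alpha^{\,n}z-x^*\|<\varepsilon/2$.

The point $x^*$ is essential for $V$ as well. To see this, let $R_i\to V$. Then $R_i\to S$ uniformly on $B(x^*,\rho)$. By Lemma 3.2, for large $i$ there are methods $S_i$ which agree with $R_i$ on this ball, with $S_i\to S$. Their means have fixed points $x_i\to x^*$. Eventually $x_i\in B(x^*,\rho)$, and then $x_i\in\operatorname{Fix}\widetilde R_i$.

Hence $V\in U\cap\mathscr U(z,\varepsilon)$, which proves the claim.

*Step 3: conclusion.* The boundary of an open set is closed and nowhere dense. Put
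$$\mathscr F:=\mathscr G\setminus\bigcup_{i,m\ge1}\partial\mathscr U(q_i,1/m),$$
and let $S\in\mathscr F$. If $\widetilde S$ has no fixed point, then (B2) gives alternative (2). Otherwise, by Step 2, $S$ belongs to every $\mathscr U(q_i,1/m)$.

In that case let $x\in H$ and $\varepsilon>0$. Approximating $x$ by some $q_i$, we find $N$ and a neighborhood $U$ of $S$ with $d(\widetilde R_\alpha^{\,N}x,\operatorname{Fix}\widetilde R)<\varepsilon/5$ for all $R\in U$. The distance to a fixed point does not increase along an orbit, so
$$\|\widetilde R_\alpha^{\,n}x-\widetilde R_\alpha^{\,N}x\|<2\varepsilon/5\qquad(R\in U,\ n\ge N).$$
In particular, $(\widetilde S_\alpha^{\,n}x)$ is a Cauchy sequence. Its limit $Qx$ defines a nonexpansive retraction onto $\operatorname{Fix}\widetilde S$. Shrinking $U$ so that $\|\widetilde R_\alpha^{\,N}x-\widetilde S_\alpha^{\,N}x\|<\varepsilon/5$ gives the estimate in (1).

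Finally, if $F\ne\emptyset$, then $F\subset\operatorname{Fix}\widetilde S$. The reverse inclusion follows from (3.2), because $\operatorname{Fix}S(\omega)=C_\omega$ a.e. The assertion about bounded sets follows from the definition of $\mathscr G$. ∎

**Proof of Theorem 2.2.** We may assume that $0\in F$. Let $\mathscr V_{i,m}$ be the set of methods $T$ such that, for some $n$,
$$d(\widetilde T_\alpha^{\,n}q_i,F)+\mathbb E\,d\big(T_\alpha(\omega_n)\cdots T_\alpha(\omega_1)q_i,F\big)<1/m.$$
Both orbits stay in $B(0,k)$ almost surely when $k\ge\|q_i\|$. Replacing $T$ by $R$ therefore changes each term by at most $n\,d_k(T,R)$, so $\mathscr V_{i,m}$ is open. It is dense by Lemma 3.6 and dominated convergence. By Lemma 3.1(a), every member of $\mathscr F:=\bigcap_{i,m}\mathscr V_{i,m}$ has properties (1) and (2). ∎

**Proof of Theorem 2.3.** Translate so that $p=0$; then $\beta_j>0$ for all $j$. Apply Lemma 3.4 on a one-point probability space, with
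$$\alpha=\gamma=1,\quad O=I,\quad L=H,\quad D=\bigcap_jC_j,\quad(\bar u_j,\bar\beta_j)=(u_j,\beta_j).$$
Conditions (A1)–(A3) hold and $M_w=\sum_jw_jP_j$, which proves (1). For each such $w$, assertion (2) follows from Lemma 3.3 on the probability space $(\mathbb N,w)$. ∎

**Remark 4.1.** The exceptional methods can be dense. By [2] there are two intersecting closed convex sets and an orbit $(y_n)$ of $(P_1+P_2)/2$ which is bounded and does not converge. Firm nonexpansivity gives $d(y_n,C_i)\to0$ for $i=1,2$.

Take equal weights and $\alpha=1/2$. At $y_n$, any method $S$ differs from the method $(2P_i-I)_{i=1,2}$ by at most $2\max_id(y_n,C_i)$. By Lemma 3.2, every neighborhood of $S$ contains a method $T$ for which a tail of $(y_n)$ is an orbit of $\widetilde T_{1/2}$. So in Theorems 2.1 and 2.2 the set $\mathscr F$ cannot in general be taken open.

**Remark 4.2.** In Theorem 2.3 some positive weights can fail. Let $(e_i)$ be an orthonormal sequence and let $y_0=e_1$. For $i=1,2,\dots$, pass from the direction $e_i$ to the direction $e_{i+1}$ by $2^i$ rotations through the angle $\varphi_i=\pi/2^{i+1}$, multiplying the norm by $\cos^2\varphi_i$ each time. The norms of the resulting points $y_j$ decrease to some $c>0$. Put
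$$C_j:=\{x:\langle y_{j-1}-y_j,x-y_j\rangle\le0\}.$$
In the plane of the $j$th rotation, $y_{j-1}-y_j$ has a positive radial and a negative tangential component at $y_j$. Later points have smaller norm and nonnegative tangential component. Hence $0\in\operatorname{int}C_j$ and $y_l\in C_j$ for $l\ge j$.

Write $M_w=\sum_jw_jP_j$. Suppose that $w$ has support $\{1,\dots,k\}$ and that $\|M_w^{n_l}y_0-y_l\|<c/2$ for $l\le k$, where $n_1<\dots<n_k$. This holds for $k=1$ with $n_1=1$. The inequalities persist for $w'=(1-t)w+t\mathbf e_{k+1}$ if $t\in(0,2^{-k})$ is small. The $M_{w'}$-orbit of $y_k$ runs along the segment $[y_k,y_{k+1}]$ and converges to $y_{k+1}$. By nonexpansivity, the next inequality holds for some $n_{k+1}>n_k$.

The limiting weights are all positive, and their orbit of $y_0$ is within $c/2$ of $y_l$ at time $n_l$ for every $l$. Infinitely many of the $y_l$ are mutually orthogonal, so this orbit does not converge.

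**Remark 4.3.** Theorems 2.1 and 2.2 do not extend as stated to any non-Hilbert Banach space of dimension at least three. Such a space contains a closed convex set which is not a nonexpansive retract [18], and the conclusions fail for this single set. We do not know whether they hold in uniformly convex spaces when all the $C_\omega$ are nonexpansive retracts. We also leave open the case of self-mappings of an arbitrary closed convex subset of $H$, and whether the strict solution in Theorem 2.3 is needed.
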